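\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\pspace}{\textsc{pspace}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\title{On the hardness of unlabeled multi-robot motion planning\\ for every convex robot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unlabeled multi-robot motion planning asks whether identical robots can be moved from one set of positions to another without collisions. It is known to be \pspace-hard for translating squares in a simple polygon, and for discs in a polygon with holes. We prove that it is \pspace-hard for translating copies of \emph{every} fixed planar convex body $K$, even in a simple polygon that lies in a strip of constant width. The hardness does not depend on exact fits: for some $\eps>0$ depending only on $K$, it is \pspace-hard to distinguish instances that are solvable for $(1+\eps)K$ from instances that are unsolvable for $(1-\eps)K$. The same holds for the labeled problem and for two variants with a single target. For unit squares, all of this remains true when the robots may also rotate.
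\end{abstract}

\section{Introduction}
When the robots of a fleet are copies of one another, it often does not matter which of them goes where. This leads to \emph{unlabeled} motion planning, in which any robot may fill any target. In the \emph{labeled} problem each robot has a target of its own. Both problems are intractable for some robot shapes, but the proofs use gadgets that are tailored to the shape. They leave open whether triangular robots, say, are any easier to coordinate. We show that no convex shape is.

\subsection{Related work}
The first lower bounds were for labeled robots of different sizes. Hopcroft, Schwartz and Sharir~\cite{hss} proved \pspace-hardness for rectangles in a rectangle, and Spirakis and Yap~\cite{sy} proved strong \textsc{np}-hardness for discs in a simple polygon. Hearn and Demaine~\cite{hd} introduced nondeterministic constraint logic (NCL) and used it to restrict the rectangles to dominoes.

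Solovey and Halperin~\cite{sh} gave the first hardness result for the unlabeled problem. They proved \pspace-hardness for unit squares that translate among polygonal obstacles. Brocken et al.~\cite{brocken} treated discs of two sizes. The closest work to ours is that of Abrahamsen et al.~\cite{abb}, who proved \pspace-hardness, labeled and unlabeled, for translating unit squares in a simple polygon and for unit discs in a polygon with holes. Their construction for squares builds on the packing reduction of Abrahamsen and Stade~\cite{as}. More recently, van der Horst et al.~\cite{horst} studied squares that may each move only a constant number of times.

On the positive side, unlabeled discs admit efficient algorithms when their start and target positions are sufficiently separated~\cite{adler,bany,farhana}.

\subsection{Contribution}
Our main result, Theorem~\ref{thm:main}, is that unlabeled planning for translates of any fixed convex body is \pspace-hard in simple polygons. We assume neither symmetry, smoothness nor computability of the body. The polygons have bounded width, and the hardness survives a fixed percentage change in the size of the robots. The width and the percentage depend on the body. For unit squares we also allow rotation (Theorem~\ref{thm:rot}). Table~\ref{tbl} compares these results with earlier ones. We cover the labeled problem and three of the four unlabeled problems in~\cite{sh}. We make no claim about the fourth, \emph{single-to-single}, in which no start configuration is given.

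We take from~\cite{as,abb} the idea of avoiding holes by letting rows and columns of robots push through one another. For squares these crossings are exact. For a general body they hold only to first order, and a first-order model of a smooth body is convex, so it cannot express a disjunction. Our main new ingredient is a gadget that extracts a disjunction from an exposed point of the body, whether that point is a corner or arbitrarily flat. Its three positions play the role of the central robot in the \textsc{or} gadget of~\cite{sh}. The first-order errors stay under control because all rows and columns have bounded length. For this we start from van der Zanden's bounded-bandwidth NCL~\cite{vdz}, which rests on work of Wrochna~\cite{wrochna} and which he applied to Rush Hour on boards of constant width.

Section~\ref{sec:prel} defines the problems. Section~\ref{sec:ncl} brings NCL into a suitable form and embeds it in a grid. Section~\ref{sec:proof} contains the reduction.

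\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Robots & Motion & Workspace\\ \hline\hline
\cite{sh} & unit squares & translation & polygon with holes\\
\cite{brocken} & discs of two sizes & translation & polygon with holes\\
\cite{abb} & unit discs & translation & polygon with holes\\
\cite{abb} & unit squares & translation & simple polygon\\ \hline
Theorem~\ref{thm:main} & any fixed convex body & translation & simple polygon of bounded width\\
Theorem~\ref{thm:rot} & unit squares & translation and rotation & simple polygon of bounded width\\ \hline
\end{tabular}
\caption{\pspace-hardness results for unlabeled planning.}\label{tbl}
\end{table}

\section{Preliminaries}\label{sec:prel}
A \emph{convex body} $K\subset\mathbb R^2$ is a compact convex set with nonempty interior. We put its centroid at the origin. The body is fixed and is not part of the input. A robot at position $p$ occupies $p+K$. Let $D=K-K$. Robots at $p$ and $p'$ have disjoint interiors exactly when $p'-p\notin\operatorname{int}D$.

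A \emph{placement} gives a position to every robot. It is \emph{free} if the robots lie in the workspace $\W$ and have pairwise disjoint interiors. A \emph{motion} is a continuous path of free placements. Given $\W$ and a free start placement, we consider four questions. The names of the first three come from~\cite{sh}.
\begin{enumerate}
\item \emph{Multi-to-multi}: is there a motion that ends with the robots on a given set of positions?
\item \emph{Multi-to-single}: is there a motion that brings some robot to a given position?
\item \emph{Multi-to-single-restricted}: is there a motion that brings a given robot to a given position?
\item \emph{Labeled}: is there a motion that brings every robot to its own given position?
\end{enumerate}

\begin{definition}\label{def:robust}
One of these problems is \emph{robustly hard} for $K$ if there are constants $\eps,B>0$ and a polynomial-time reduction from a \pspace-hard problem with the following properties.
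\begin{itemize}
\item The workspace is a simple polygon inside a strip of width $B$, and all coordinates are rational.
\item The prescribed start and target positions are free for robots of shape $(1+\eps)K$.
\item Yes-instances become solvable for $(1+\eps)K$, and no-instances become unsolvable for $(1-\eps)K$.
\end{itemize}
\end{definition}
Robust hardness implies \pspace-hardness for $K$, and for every shape between $(1-\eps)K$ and $(1+\eps)K$.

\section{Nondeterministic constraint logic}\label{sec:ncl}
An NCL \emph{machine} is a loopless graph whose vertices constrain the orientation of their edges. Each vertex has three edge ends, numbered $1,2,3$. At an \textsc{or} vertex at least one end must point inward. At an \textsc{and} vertex, which we call a \emph{fork}, end $1$ must point inward or both other ends must. A move reverses one edge and preserves all constraints. The \emph{full-to-full} problem asks whether one valid orientation can be moved to another. The \emph{full-to-edge} problem asks whether a given edge can eventually be reversed, starting from a given valid orientation.

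\begin{theorem}[van der Zanden {\cite[Theorems 9 and 10]{vdz}}]\label{thm:vdz}
There is a constant $c$ such that full-to-full and full-to-edge are \pspace-complete for machines of bandwidth at most $c$ that consist of \textsc{and} and \textsc{or} vertices.
\end{theorem}
Bandwidth at most $c$ means that the vertices can be numbered so that neighbors differ by at most $c$. Such a numbering can be found in polynomial time~\cite{saxe}.

We need a third kind of vertex. A \emph{switch} has a \emph{selector} $k\in\{1,2,3\}$, and its end $k$ must point inward. A \emph{state} consists of an orientation and the values of all selectors. A move goes between valid states, and either reverses an edge or changes one selector by one.

A \emph{sweep} describes a machine by a sequence of \emph{stages}. These act on a list of \emph{strands} that is empty at the beginning and at the end. A stage is either a \emph{source}, which inserts two adjacent strands, or a \emph{sink}, which deletes adjacent strands. A sink is either a \emph{cap}, which joins two strands, or a vertex, whose ends $1,2,3$ are three strands in list order. Thus an edge is a path of strands that passes alternately through sources and caps, beginning and ending with a source. We require at least one cap on every edge. A family of sweeps is \emph{bounded} if the length of the list, and the number of stages that a strand survives, are at most a constant.

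\begin{lemma}\label{lem:sweep}
Full-to-full and full-to-edge are \pspace-hard for machines given by bounded sweeps, both when the vertices are forks and \textsc{or} vertices and when they are forks and switches.
\end{lemma}
\begin{proof}
We remove crossings and then \textsc{or} vertices. Hearn and Demaine~\cite{hd} have gadgets for analogous purposes; we give versions that suit our vertices.

\emph{Replacement.} Let $\Phi$ be a condition on edge ends that is preserved when an end is turned inward. A gadget with dangling edges \emph{implements} $\Phi$ if, for every orientation of the dangling edges, the valid states of the gadget are connected by internal moves, and such a state exists exactly when $\Phi$ holds.

Replacing a vertex with constraint $\Phi$ by such a gadget preserves both problems. Indeed, forgetting the inside of the gadget maps valid states onto valid states. The fibers are connected, and each move is mapped to a move or to no change. Every move also lifts. If it reverses a dangling edge, lift the state in which that edge points out of the gadget, and then turn the edge inward.

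\emph{Circuits.} Read an inward dangling edge as a true input. A fork serves as a fan-out gate with input $1$, or as an \textsc{and} gate with output $1$. An \textsc{or} vertex of any degree serves as an \textsc{or} gate. An acyclic circuit of these gates that feeds a final vertex implements the condition that the computed values satisfy the final vertex. To see this, note that in a valid state only true wires can point forward. Turning all true wires forward in topological order is legal and always leads to the same state. That state is valid exactly when the condition holds. In particular, an edge may be subdivided by an \textsc{or} vertex of degree two.

\emph{Crossings.} Take a machine from Theorem~\ref{thm:vdz}. Draw its $k$th vertex at height $k$, and its edges as monotone curves in general position. Boundedly many edges and crossings meet each slab between consecutive integer heights. At each crossing, subdivide both edges and merge the two new vertices. If the four ends are $e_1,\dots,e_4$ in cyclic order, the resulting constraint is
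\[
(e_1\vee e_3)\wedge(e_2\vee e_4)=(e_1\wedge e_2)\vee(e_2\wedge e_3)\vee(e_3\wedge e_4)\vee(e_4\wedge e_1).
\]
The right side is a planar circuit. It has four fan-outs and four \textsc{and} gates arranged in a ring, and two \textsc{or} vertices of degree three inside the ring.

\emph{Switches.} Join the ends $2$ of two switches by an edge $z$, and join their ends $3$ to ends $2$ and $3$ of a fork. Leave the three ends numbered $1$ dangling. We claim that this planar gadget implements \textsc{or}.

Fix the dangling edges. If the fork's dangling edge points outward, its other edges must point to the fork. Otherwise we may turn them toward the switches and leave them so. Now call end $1$ or $3$ of a switch \emph{usable} if it points inward. The switch at the tail of $z$ must select a usable end. So a valid state exists exactly when some dangling edge points inward. If only one switch has a usable end, the state is unique. Suppose both have one. The switch at the head of $z$ can move its selector among end $2$ and its usable ends, and $z$ can be reversed once a usable end is selected. Hence all states are connected.

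\emph{The sweep.} Insert fixed drawings of the gadgets. Near each vertex, bend the edges so that they arrive from below. We can put end $1$ of a fork on the left and end $2$ of a switch in the middle, and the remaining ends play symmetric roles. Add a zigzag to every edge. Now sweep a horizontal line upward, treating local minima as sources and local maxima as caps. Every slab contains boundedly many pieces and events, and every edge meets boundedly many slabs. So the sweep is bounded.
\end{proof}

\subsection{Grid-embedded machines}\label{sec:grid}
We turn a bounded sweep into a set of \emph{occupied} cells $(j,i)\in\mathbb Z^2$, where $j$ increases to the east and $i$ to the north. A \emph{row} or \emph{column} is a maximal horizontal or vertical run of occupied cells. We build the rows from south to north.

The strands wait in a queue, as in queue layouts of graphs~\cite{hr}. Each waiting strand is carried by a column. These columns have consecutive indices $\ell,\dots,r$, with the head of the queue at $\ell$. An \emph{idle} row occupies $\ell,\dots,r$ and carries no strand. There are three operations, and each is followed by at least three idle rows.
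\begin{itemize}
\item \emph{Forwarding} adds a row that occupies $\ell,\dots,r+1$. It carries the head strand from column $\ell$, which ends here, to a new column $r+1$. The queue becomes $\ell+1,\dots,r+1$.
\item A \emph{source} adds two rows, which occupy $\ell-1,\dots,r+1$ and $\ell-1,\dots,r+2$. They carry the two new strands from a column of two cells at index $\ell-1$ to new columns $r+1$ and $r+2$. The queue becomes $\ell,\dots,r+2$.
\item A \emph{sink} with $m$ strands adds $m$ rows. The $k$th occupies $\ell+k-1,\dots,r+d$ and carries the strand of column $\ell+k-1$, which ends here. The queue becomes $\ell+m,\dots,r$.
\end{itemize}
For a fork we take $d=1$. For a cap or a switch we take $d=2$; its short column $r+1$ is called \emph{pinned}, and the cells of its short column $r+2$ are called \emph{special}. All other cells are \emph{ordinary}.

Put a dummy strand at the front of the list, and begin with an idle row that holds only its column. To execute a stage, go once through the list, performing the source or sink at its place and forwarding all other strands. The dummy keeps the queue nonempty, so the occupied cells are connected. The \emph{probe} of a strand is the first cell of its first column that lies in an idle row.

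Every queue column ends in the stage after the one in which it began. Hence rows and columns have bounded length, and each strand other than the dummy passes through boundedly many cells. We pad with idle rows so that a stage that opens $k$ queue columns has $Hk$ rows, for a constant $H$. Then all occupied cells are within bounded distance of the line $i=Hj$.

\section{From NCL to multi-robot motion planning}\label{sec:proof}
We place one robot in every occupied cell. In Sections~\ref{sec:lattice}--\ref{sec:planning}, $K$ is not a parallelogram, and the machine consists of forks and switches. Section~\ref{sec:squares} treats squares.

\subsection{A lattice of robots}\label{sec:lattice}
\begin{lemma}\label{lem:frame}
There are a point $v\in\partial D$ and linear functionals $X,y$ such that
\begin{enumerate}
\item[(i)] $D$ has a unique supporting line at $v$, and $y(v)=\max_D y>0$;
\item[(ii)] $X(v)=0$, and $X$ has a unique maximizer $w^*$ on $D$, with $X(w^*)=1$;
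\item[(iii)] $|y(w^*)|<y(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The body $D$ has countably many corners and edges, so (i) and (ii) can be satisfied for all but countably many $v\in\partial D$. If $D$ is strictly convex, then $|y|=y(v)$ only at $\pm v$, and (iii) follows.

Otherwise let $[p,q]$ be a maximal segment in $\partial D$. The parallelogram with vertices $\pm p,\pm q$ has two sides parallel to the vector $(p+q)/2$. It is not all of $D$, because a convex body that is a Minkowski summand of a parallelogram is itself a parallelogram. So $D$ extends beyond those two sides. Hence, for $v=(p+q)/2$, the maximum of $X$ on $D$ exceeds its maximum on $\pm[p,q]$. This remains true for nearby $v\in[p,q]$, and gives (iii).
\end{proof}

We use $(X,y)$ as coordinates and call the direction of $v$ north. By (iii), for small $u$ we have
\begin{equation}\label{eq:phi}
w^*+u\notin\operatorname{int}D\iff X(u)\ge-\varphi(y(u)),
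\end{equation}
where $\varphi$ is a convex Lipschitz function on some interval $[-t_0,t_0]$. By (ii), $\varphi(0)=0$ and $\varphi(t)>0$ for $t\neq0$. These are the only properties of $\varphi$ that we use.

The functional $X$ has a unique minimizer $a$ and a unique maximizer $b$ on $K$, and $b-a=w^*$. The copies $K+jw^*+iv$ have disjoint interiors, and each meets only its four grid neighbors. The copy $K$ meets $K+w^*$ only at $b$ and $K-w^*$ only at $a$. Neither $a$ nor $b$ lies in $K\pm v$. Fix $q_N\in K\cap(K+v)$ and put $q_S=q_N-v$. These two points maximize and minimize $y$ on $K$.

We name eight arcs of $\partial K$. The \emph{east} arc consists of the points with $X\ge X(b)-\mu_0$, and the \emph{west} arc of those with $X\le X(a)+\mu_0$, for a small $\mu_0>0$. The \emph{north} and \emph{south} arcs are $\{q_N\}$ and $\{q_S\}$. The \emph{northeast} arc is the east arc together with the northern boundary of $K$ between $b$ and $q_N$. The other three diagonal arcs are defined analogously. The northern boundary misses $K-v$, and the southern boundary misses $K+v$. So for small $\mu_0$ each arc meets only the one or two neighboring copies after which it is named.

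An arc is \emph{exposed} at a cell if the neighbors after which it is named are unoccupied. A linear functional is \emph{free} at the cell if it attains its maximum over $K$ on an exposed arc. Free functionals are those that a wall can bound.

Let $I$ be the set of slopes $s$ for which $X+sy$ has a maximizer over $K$ on the east arc and a minimizer on the west arc. The maximizer moves monotonically along $\partial K$ with $s$, and it tends to $b$ as $s\to0$; the minimizer behaves likewise. So $I$ is an interval with $0$ in its interior.

Shrink $t_0$ so that $\varphi\le\mu_0$. If $s$ is a subgradient of $\varphi$ at $t$, then $X+sy$ is maximized over $D$ at a point with $X=1-\varphi(t)$. That point is the difference of a maximizer and a minimizer over $K$, so $s\in I$. Finally, for $s\ge0$ the functional $X+sy$ has a maximizer between $b$ and $q_N$, and similarly in the other quadrants. We obtain the following free functionals.
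\begin{enumerate}
\item[(F1)] At the east end of a row, $X+sy$ is free for all $s\in I$. At the west end its negative is free.
\item[(F2)] At the north end of a column $y$ is free, and at the south end $-y$ is free.
\item[(F3)] If the east and north neighbors are unoccupied, $X+sy$ is free whenever $s$ is at least some element of $I$. If the east and south neighbors are unoccupied, it is free whenever $s$ is at most some element of $I$. At the respective opposite corners the negatives are free.
\end{enumerate}

The point $w^*$ may be a corner of $D$. Choose a nearby point $w\in\partial D$ at which $D$ has a unique supporting line. How near it must be depends only on the arcs; see the proof of Lemma~\ref{lem:wall}. The point $w$ maximizes $x=X+s_0y$ over $D$ for some $s_0\in I$. Pick $\lambda\ne0$ with $s_0+\lambda\in I$. Replace $y$ by $\lambda y$, reversing $v$ if $\lambda<0$. This leaves $x$ unchanged and makes $x+y$ free at the east end of every row.

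The \emph{base position} of an ordinary cell $c=(j,i)$ is $p_c=jw+iv$. For a special cell we add $w^*-w$, so that it differs from its west neighbor by $w^*$. For $w$ close to $w^*$, the copies $p_c+K$ of nonadjacent cells keep a positive distance. We describe a placement by the \emph{displacements} $u_c$ from the base positions.

\subsection{Source, fork, cap and switch gadgets}\label{sec:gadgets}
We choose small positive constants in the following order: $\delta$, then $\rho$, then $L$, then
\[
\eta=\min\{\varphi(L),\varphi(-L)\}=O(L),
\]
and finally $\eps\le\delta\eta$. The constants in $O(\cdot)$ depend only on the choices of Section~\ref{sec:lattice} and on the bounds in Section~\ref{sec:grid}. Ordinary robots will move by $O(\eta)$ and special robots by $O(L)$. Note that $\eta$ may be much smaller than $L$.

Every occupied cell $c$ receives a set $Z_c$ of intended displacements. For an ordinary cell, $Z_c$ consists of the displacements whose coordinates $(x,y)$, in units of $\eta$, lie in $[0,1]^2$ and satisfy the following.
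\begin{enumerate}
\item[(Z1)] $x=0$ in idle rows, and $y=0$ in pinned columns.
\item[(Z2)] $x+y\ge1$ at the west end of the first row of a source, and $x\ge y$ at the west end of every other row that is not idle.
\item[(Z3)] $x\le y$ at the east end of forwarding rows, source rows, and the first row of a fork.
\item[(Z4)] $x+y\le1$ at the east end of the second and third rows of a fork.
\end{enumerate}
By (F1) and (F3), each inequality in (Z2)--(Z4) is an upper bound on a functional that is free at its cell.

For the special cells, put $\psi(\tau)=\min\{1,\varphi(L\tau)/\varphi(\pm L)\}$, where the sign is that of $\tau$. Then $\psi(0)=0$ and $\psi(\pm1)=1$. By convexity, $0\le\psi(\tau)\le|\tau|$. From south to north, the special cells of a sink get the \emph{profiles}
\[
\begin{array}{llll}
\text{cap:} & h_1=\psi(\max\{\tau,0\}), & h_2=\min\{1,(1-\tau)/2\};\\[2pt]
\text{switch:} & h_1=\min\{1,1+\tau\}, & h_2=\psi(\tau), & h_3=\min\{1,1-\tau\}.
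\end{array}
\]
For the $k$th special cell, $Z_c$ is the curve
\[
X=-g_k(y),\quad |y|\le L,\qquad\text{where}\quad g_k(t)=\varphi(t)-\eta h_k(t/L).
\]
By~\eqref{eq:phi}, a special robot on this curve at $y=L\tau$ lets its pinned neighbor advance by exactly $\eta h_k(\tau)$. The profiles are chosen so that a wall can enforce the curve.

\begin{lemma}\label{lem:profile}
Each $g_k$ is convex. At every $t\in(-t_0,t_0)$ it has a subgradient $s=O(1)$ such that $X+sy$ is free at the $k$th special cell.
\end{lemma}
\begin{proof}
Suppose first that $h_k$ does not involve $\psi$. Then $h_k$ is concave, so $g_k$ is convex, and its slopes are bounded because $\eta/L=O(1)$. If $h_k$ is nondecreasing, the cell is at the south end of its column and the slopes of $g_k$ are at most those of $\varphi$. If $h_k$ is nonincreasing, the cell is at the north end and the slopes are at least those of $\varphi$. In both cases (F3) applies.

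Otherwise, on each side of $0$ the function $g_k$ equals either $\varphi$ or $\max\{\varphi-\eta,(1-\kappa)\varphi\}$, where $\kappa=\eta/\varphi(\pm L)\le1$. It is convex on each side and has its minimum at $0$, so it is convex. Its slopes lie between $0$ and those of $\varphi$, so (F1) applies.
\end{proof}

\paragraph{The workspace.}
Let $\Sigma=\bigcup_c(p_c+Z_c+K)$. This set is connected. Indeed, $0\in Z_c$ except at the southwest cells of sources and at special cells. A cell of either kind has an intended displacement with $y=0$ that is also intended for its neighbor in the row, and with this displacement the two robots touch.

Tile the plane by parallelograms spanned by $2w/\nu$ and $v/\nu$, shifting alternate layers by $w/\nu$ as in a brick wall. Here $\nu$ is an even integer so large that the bricks have diameter at most $\delta\eta$. The tiling is invariant under $w$ and $v$. Let $\W$ be the union of the closed bricks that meet $\Sigma$, with all holes filled. Two bricks that meet share a segment, so $\W$ is a simple polygon. It lies in a strip of constant width parallel to $w+Hv$.

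\paragraph{Regular placements.}
Give each strand a \emph{load} in $[0,1]$, with load $0$ for the dummy. Give each cap and switch a parameter $\tau\in[-1,1]$. Write $s_1,s_2,\dots$ for the loads at a source or sink. We require
\[
s_1+s_2=1\ \text{at a source},\qquad s_1+s_2,\ s_1+s_3\le1\ \text{at a fork},\qquad s_k\le h_k(\tau)\ \text{at a cap or switch}.
\]
These data define a \emph{regular} placement as follows. In units of $\eta$, the $x$-displacement of an ordinary robot is the load carried by its row, or $0$ in an idle row. Its $y$-displacement is the load carried by its column. In the short columns this is taken to be $s_2$ for a source, $s_1$ for a fork, and $0$ for a pinned column. Each special robot is at the point of its curve with $y=L\tau$.

Every valid state has a regular \emph{terminal} placement. The strand at the tail of each edge has load $1$, and the loads alternate between $1$ and $0$ along the edge. So the strand at the head has load $0$. A cap has $\tau=1$ if $s_1=1$, and $\tau=-1$ if $s_2=1$. A switch has $\tau=-1,0,1$ for selector $1,2,3$, respectively.

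\begin{lemma}\label{lem:complete}
Regular placements are free for $K$. If two states differ by a move, their terminal placements are joined by a motion.
\end{lemma}
\begin{proof}
In a regular placement $u_c\in Z_c$ for all $c$, so the robots lie in $\W$. Adjacent ordinary robots in a row have equal $x$-displacement. Since $w$ maximizes $x$ over $D$, they do not overlap. The same argument with $v$ and $y$ applies to all columns. A special robot and its west neighbor do not overlap, by~\eqref{eq:phi} and $s_k\le h_k(\tau)$. Nonadjacent robots are too far apart to meet.

To move a selector between $1$ and $2$, note that $s_1=s_2=0$ and that $h_3=1$ on $[-1,0]$. So $\tau$ can move across this interval. The move between $2$ and $3$ is symmetric.

Now consider the reversal of an edge. Both states are valid, so both endpoints accept any load on this edge. Raise the load at the old head to $1$, while lowering its partner at the source to $0$. If the partner enters a cap, both loads of that cap are now $0$. Move its parameter to the opposite extreme and raise its other load. Repeating this along the edge, we finally lower the load at the old tail to $0$.
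\end{proof}

\subsection{Unlabeled motion planning with gadgets}\label{sec:planning}
For the converse we consider arbitrary motions of the smaller robots $(1-\eps)K$. We first show that the boundary of $\W$ enforces the intended inequalities.

\begin{lemma}\label{lem:wall}
Suppose that $|u_c|\le\rho$ and $p_c+u_c+(1-\eps)K\subset\W$. If $n$ is free at $c$, then
\[
n(u_c)\le\max_{Z_c}n+O(\delta\eta)\|n\|.
\]
\end{lemma}
\begin{proof}
Let $q$ maximize $n$ over $K$ and lie on an exposed arc $\gamma$. We construct a route from $q$ to infinity, first in the exact packing $K+jw^*+iv$, with $c$ at the origin. The arc $\gamma$ has positive distance from the copies in all other occupied cells. It contains a point $q'\in\{a,b,q_N,q_S\}$ at which $K$ touches the copy in an unoccupied neighboring cell. Let $o$ be the centroid of that copy, and fix a small $\mu>0$.

The route goes straight from $q$ to $(1+\mu)q$, and then along $(1+\mu)\gamma$ to $(1+\mu)q'$. Next it goes straight to $q'+\mu(o-q')$. This segment misses $K$, since both of its endpoints lie strictly beyond a line that separates the two touching copies. The route continues straight to $o$. At each height the occupied cells form an interval, so from $o$ we can go east or west forever through unoccupied cells. We do so along the polygonal line through their centroids and their mutual contact points.

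For small $\mu$, the route has positive distance from all occupied copies, except that its first segment starts on $K$. There are finitely many arcs and local patterns of cells, so this distance has a uniform lower bound. Now attach each piece of the route to the base position of its cell. If $w$ is close enough to $w^*$, every local pattern changes only slightly, and half of the lower bound remains. We take $\rho$, all sets $Z_c$ and the bricks much smaller than this bound.

The point $z=p_c+u_c+(1-\eps)q$ lies in $\W$. Suppose that the asserted inequality fails, with a suitably large constant. Then $z$ lies more than a brick diameter beyond the supporting line of $p_c+Z_c+K$ in direction $n$. Since $n(q)>0$, so does the whole segment from $z$ to $z+\mu q$. This segment is also far from the other robots. It ends next to the route, which we then follow to infinity without touching any brick that meets $\Sigma$. Thus $z\notin\W$, a contradiction.
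\end{proof}

Next we record what contacts imply. Let $u,u'$ be displacements of norm at most $\rho$ of two adjacent robots that do not overlap, where $u'$ belongs to the eastern or northern one. The supporting lines of $D$ at $w$ and $v$ are unique. So, for $\rho$ small enough in terms of $\delta$,
\begin{align}
x(u'-u)&\ge-\delta|u'-u|-O(\delta\eta) &&\text{for ordinary robots in a row},\label{eq:row}\\
y(u'-u)&\ge-\delta|u'-u|-O(\delta\eta) &&\text{in a column},\label{eq:col}\\
X(u'-u)&\ge-\varphi(y(u'-u))-O(\delta\eta) &&\text{for a special robot and its west neighbor}.\label{eq:special}
\end{align}
The last line is~\eqref{eq:phi}. The terms $O(\delta\eta)$ account for the factor $1-\eps$.

In an arbitrary placement, define the \emph{measured load} $\sigma$ of a strand as the $y$-displacement of its probe, divided by $\eta$. For a switch, let $\tau$ be the $y$-displacement of its middle special robot, divided by $L$. In regular placements these are the loads and parameters from before.

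\begin{lemma}\label{lem:confined}
In a motion of robots $(1-\eps)K$ that starts at a terminal placement, all displacements remain smaller than $\rho$, and the following hold throughout.
\begin{enumerate}
\item[(a)] At a source, $\sigma_1+\sigma_2\ge0.99$.
\item[(b)] At a cap, $\min\{\sigma_1,\sigma_2\}\le0.35$.
\item[(c)] At a fork, $\min\{\sigma_1,\sigma_k\}\le0.6$ for $k=2,3$.
\item[(d)] At a switch, $\sigma_1\le1.01+\tau$, $\ \sigma_2\le0.01+|\tau|$, and $\sigma_3\le1.01-\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Confinement.} Consider a free placement with $N=\max_c|u_c|\le\rho$. Lemma~\ref{lem:wall} bounds $y$ from below at the south end of each column and from above at the north end. Columns have bounded length, so~\eqref{eq:col} gives $|y(u_c)|=O(L+\delta N)$ for all $c$. The same argument for rows gives $|x(u_c)|=O(L+\delta N)$. Here we use~\eqref{eq:row} and~\eqref{eq:special}, the Lipschitz property of $\varphi$, and the bound on $y$.

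For small $\delta$ it follows that $N=O(L)$, and for small $L$ this is less than $\rho/2$. By continuity, $N$ never reaches $\rho$ during the motion. So $N=O(L)$ throughout.

\emph{The smaller scale.} Let $M$ be the largest norm of an ordinary displacement. No column mixes ordinary and special robots. Hence $|y|=O(\eta+\delta M)$ for all ordinary robots, and $|y|=O(\delta\eta+\delta M)$ in pinned columns.

Let the $k$th special robot of a sink have displacement $u'$, with $y(u')=t=L\tau_k$. Take the subgradient $s$ at $t$ from Lemma~\ref{lem:profile}. By convexity, $X+sy\le-g_k(t)+st$ on the curve $Z_c$. Lemma~\ref{lem:wall} therefore gives $X(u')\le-g_k(t)+O(\delta\eta)$. By~\eqref{eq:special}, the displacement $u$ of the pinned neighbor satisfies
\begin{equation}\label{eq:capacity}
x(u)\le\varphi(t)-g_k(t)+O(\delta\eta+\delta M)=\eta h_k(\tau_k)+O(\delta\eta+\delta M).
\end{equation}
Since $h_k\le1$, the ordinary part of every row is now bounded at both ends at scale $\eta$. Thus $|x|=O(\eta+\delta M)$ for all ordinary robots, and so $M=O(\eta)$.

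\emph{The inequalities.} Measure ordinary displacements in units of $\eta$. Up to errors $O(\delta)$, we now know the following. The coordinate $x$ is nondecreasing eastward along the ordinary part of a row, and $y$ is nondecreasing northward along a column. The inequalities (Z2)--(Z4) hold, by Lemma~\ref{lem:wall}. In each special column $\tau_k$ is nondecreasing in $k$, by~\eqref{eq:col} and $N=O(L)$.

Follow a strand, reading $x$ in its rows and $y$ in its columns. By (Z2) and (Z3), the value read does not decrease at the turns either. The strand has bounded length, so the total error is $O(\delta)$. We omit these errors below.

At a source, let $(x,y)$ be the displacement of the southwest robot. Then $\sigma_1\ge x$, $\sigma_2\ge y$ and $x+y\ge1$, which gives (a). At a fork, the $k$th robot of the short column has $x\ge\sigma_k$ and $y\ge\sigma_1$. So $\sigma_1+\sigma_k\le1$ for $k=2,3$, which gives (c).

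At a cap or switch, \eqref{eq:capacity} gives $\sigma_k\le h_k(\tau_k)$. For a cap this yields $\sigma_1\le\max\{\tau_1,0\}$ and $\sigma_2\le(1-\tau_1)/2$. One of these bounds is at most $1/3$, which gives (b). For a switch it yields $\sigma_1\le1+\tau_2$, $\sigma_2\le|\tau_2|$ and $\sigma_3\le1-\tau_2$, which gives (d). It remains to take $\delta$ so small that all errors are below $0.01$.
\end{proof}

Call a strand \emph{heavy} if $\sigma>0.6$. A state is \emph{compatible} with a placement if the strand at the tail of every edge is heavy, and every switch satisfies the condition for its selector:
\[
\tau<-0.45\ \text{for selector }1,\qquad |\tau|<0.55\ \text{for selector }2,\qquad \tau>0.45\ \text{for selector }3.
\]
Every valid state is compatible with its own terminal placement.

\begin{lemma}\label{lem:sound}
Suppose that (a)--(d) hold throughout a motion. Then every placement of the motion has a compatible state. All states compatible with placements of the motion are valid, and they are connected to one another by moves.
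\end{lemma}
\begin{proof}
Every edge has a heavy end. Indeed, take one of its caps and a strand there with $\sigma\le0.35$. By (a), its partner at the source has $\sigma\ge0.64$. If that partner enters another cap, then by (b) the other strand of that cap has $\sigma\le0.35$. Continuing in this way we reach a heavy end. Also, every value of $\tau$ allows either one selector or two consecutive selectors.

So the states compatible with a placement form a nonempty product set, and any two of them are joined by single changes within this set. They are all valid. An end that is not heavy points inward, so (c) ensures that the forks are satisfied. By (d), a selected end has $\sigma\le0.56$, so the switches are satisfied.

Finally, compatibility is defined by strict inequalities. A state that is compatible at some time is therefore compatible at all nearby times. The connected component of the compatible states is thus locally constant in time, and hence constant.
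\end{proof}

\subsection{Squares, with rotation}\label{sec:squares}
Lemma~\ref{lem:frame} fails for parallelograms, so we give separate sinks for $K=[-\frac12,\frac12]^2$. We analyze them for robots that may rotate. Here $x,y$ are Cartesian coordinates, $\eta$ is a small rational constant, and
\[
w=(1,10\eta),\qquad v=(-10\eta,1).
\]
All displacements are given in units of $\eta$. We take $\eps=\eta^2$ and bricks of diameter at most $\eta^2$.

Use a machine with forks and \textsc{or} vertices, and take $d=1$ for every sink. Call the robots of its short column $P_1,P_2,\dots$, from south to north. Outside the sinks, the sets $Z_c$ are as before. Within $[0,1]^2$, the robot $P_1$ has the constraint $x\le y$. In a cap or fork, each $P_k$ with $k\ge2$ has the constraint $xy=0$. In an \textsc{or} sink, $P_2$ and $P_3$ have no further constraint.

An \textsc{or} sink gets two more robots $Q_2,Q_3$. The base position of $Q_k$ is that of $P_k$ plus the vector $(1,1)$, so the southwest corner of $Q_k$ touches the northeast corner of $P_k$. Thus $Q_2$ extends the row of $P_3$, after a gap of $10\eta$. The robot $Q_3$ stands on $Q_2$ and forms a row of its own. With $\beta=1/20$, their intended displacements are the points of $[0,1]\times[0,\beta]$ that satisfy
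\[
x=0\ \text{ or }\ y=\beta\quad\text{for }Q_2,\qquad\qquad x=0\ \text{ or }\ y=0\quad\text{for }Q_3.
\]
The workspace is defined from these sets as in Section~\ref{sec:gadgets}.

In a regular placement, $P_k$ has displacement $(s_k,s_1)$. At caps and forks we require $s_1s_k=0$ for $k\ge2$. At an \textsc{or} sink, $Q_k$ has displacement $(x_k,t)$, where $(x_2,t,x_3)$ lies on the polygonal path
\[
(1,\beta,0)\to(0,\beta,0)\to(0,0,0)\to(0,0,1).
\]
We require that $s_1=0$, or that $s_2\le x_2$ and $s_3\le x_3$. For loads in $\{0,1\}^3$ that are not all $1$, the admissible points form a nonempty subpath. This subpath can only grow when loads decrease. For terminal placements we fix one admissible point for each such triple of loads.

\begin{lemma}\label{lem:squares}
For small $\eta$, Lemma~\ref{lem:complete} holds for this construction. Moreover, consider a motion of translating and rotating robots $(1-\eps)K$ that starts at a terminal placement. Every robot stays within $O(\eta)$ of its base position, (a)--(c) hold, and no \textsc{or} sink has three heavy strands. The conclusion of Lemma~\ref{lem:sound} holds as well.
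\end{lemma}
\begin{proof}
\emph{Regular placements.} Neighbors in rows and columns do not overlap, as before. Diagonal lattice neighbors are separated by the offsets $10\eta$, and so are $P_3$ and $Q_2$. The robots $P_k$ and $Q_k$ are separated vertically if $s_1=0$, and horizontally otherwise. An edge is reversed as in Lemma~\ref{lem:complete}. Before doing so, we move the robots $Q_k$ at the old head, if there are any, to a point admissible for the new loads. Afterward we move all of them to their terminal points.

\emph{Linearization.} Let a robot have displacement $(x,y)$ and angle $\theta\eta$. Assume for now that $|x|,|y|,|\theta|\le100$ for all robots. The point of a robot at offset $(\xi,\zeta)$ from its center is displaced by $(x-\theta\zeta,\,y+\theta\xi)$, up to $O(\eta)$. We write $\lesssim$ and $\gtrsim$ for inequalities up to an error that tends to $0$ with $\eta$, uniformly over all instances. Comparing facing points of adjacent sides gives
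\begin{equation}\label{eq:rot}
x'-x\gtrsim\tfrac12|\theta'-\theta|\ \text{ in rows},\qquad y'-y\gtrsim\tfrac12|\theta'-\theta|\ \text{ in columns}.
\end{equation}
For the pair $P_3,Q_2$, subtract $10$ from the right side of the first inequality.

Every unoccupied cell is joined to infinity through unoccupied cells that share sides. So a point lies outside $\W$ if it can move into the middle of an unoccupied cell while staying more than a brick diameter from $\Sigma$. At the east end of a row, apply this to the points at offsets $(\frac12,\pm\frac14)$. We get $x+|\theta|/4\lesssim\max_{Z_c}x$, and likewise at the other ends of rows and columns.

We also apply it to corners, moving diagonally outward. At the corners relevant to (Z2) and (Z3), including the southeast corner of $P_1$, the other three incident cells are unoccupied. The angle cancels from these inequalities, so they hold for the centers. We further obtain three conditions on the displacements $(x^c,y^c)$ of corners:
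\begin{equation}\label{eq:corner}
\begin{array}{ll}
x^c\lesssim0\ \text{ or }\ y^c\lesssim0 & \text{at the northeast corner of $P_k$, $k\ge2$, in a cap or fork};\\
x^c\lesssim0\ \text{ or }\ y^c\gtrsim\beta & \text{at the southeast corner of $Q_2$};\\
x^c\lesssim0\ \text{ or }\ y^c\lesssim0 & \text{at the northeast corner of $Q_3$}.
\end{array}
\end{equation}
Only one of these corners has another occupied incident cell, namely that of $P_2$ in a fork. There the region swept by $P_3$ ends $9\eta$ to the west of the corner, so it does not block the diagonal.

\emph{Confinement.} Sum~\eqref{eq:rot} along each row and column, and use the bounds at their ends. This gives $|\theta|\lesssim44$, $|x|\lesssim11$ and $|y|\lesssim1$. By continuity, the assumed bound of $100$ is never reached. In an idle row the same sum gives $|\theta|\lesssim0$, and this applies in particular to probes.

\emph{Sources, caps and forks.} Property (a) follows as before. By~\eqref{eq:rot}, the quantities $x-|\theta|/2$ in rows and $y-|\theta|/2$ in columns are nondecreasing along a strand, up to the errors. At the probe the latter equals $\sigma$. Hence the northeast corner of $P_k$ satisfies $x^c\gtrsim\sigma_k$ and $y^c\gtrsim\sigma_1$. Now (b) and (c) follow from~\eqref{eq:corner}.

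\emph{The \textsc{or} sink.} Let $Q_k$ have coordinates $(x_k,y_k,\theta_k)$. The column of these two robots gives
\[
\tfrac14|\theta_2|+\tfrac12|\theta_3-\theta_2|+\tfrac14|\theta_3|\lesssim\beta,\qquad y_k\lesssim\beta.
\]
So $|\theta_k|\lesssim0.2$, and the southwest corner of $Q_k$ rises by at most about $0.15$. Suppose that all three strands are heavy. The northeast corner of $P_k$ is then higher than the southwest corner of $Q_k$. To avoid overlap we must have $x_k+\theta_k/2\gtrsim0.6$ for $k=2,3$.

The southeast corner of $Q_2$ thus has $x^c\gtrsim0.6$, so~\eqref{eq:corner} gives $y_2+\theta_2/2\gtrsim\beta$. By~\eqref{eq:rot}, $y_3+\theta_3/2\gtrsim\beta$. The northeast corner of $Q_3$ therefore has $y^c\gtrsim\beta$ and $x^c=x_3-\theta_3/2\gtrsim0.4$. This contradicts~\eqref{eq:corner}.

Hence compatible states also satisfy the \textsc{or} vertices, and the proof of Lemma~\ref{lem:sound} applies unchanged.
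\end{proof}

\subsection{The hardness theorems}
\begin{theorem}\label{thm:main}
For every convex body $K\subset\mathbb R^2$, the multi-to-multi, multi-to-single, multi-to-single-restricted and labeled problems for translating copies of $K$ are robustly hard. In particular, they are \pspace-hard in simple polygons that lie in a strip of constant width.
\end{theorem}
\begin{proof}
Start from Lemma~\ref{lem:sweep}. If $K$ is not a parallelogram, use the construction of Section~\ref{sec:gadgets}. Otherwise use a linear image of the construction of Section~\ref{sec:squares}.

For a full-to-full instance, the start and target are the terminal placements of the two states. If the states are connected, Lemma~\ref{lem:complete} gives a labeled solution for $K$. Conversely, consider an unlabeled solution for $(1-\eps)K$. Every robot stays near its base position, so the motion ends exactly at the target placement. By Lemma~\ref{lem:sound}, the two states are connected. This handles the multi-to-multi and labeled problems.

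For a full-to-edge instance, take the probe of the strand at the initial head of the given edge. The target is the base position of this probe, displaced by $x=0$ and $y=\eta$. If the edge can be reversed, the probe reaches the target by Lemma~\ref{lem:complete}. Conversely, no other robot can reach the target, and when the probe does, its strand is heavy. Some compatible state then has the edge reversed, and this state is reachable by Lemma~\ref{lem:sound}. This handles both problems with a single target.

It remains to make the coordinates rational. Put $\eps'=\eps/8$. Choose a linear map $A$ for which $Aw$ and $Av$ are rational, so close to $(1-\eps/2)^{-1}$ times the identity that
\[
(1+2\eps')K\subset AK,\qquad(1-\eps)AK\subset(1-2\eps')K.
\]
The polygon $A\W$ has rational vertices. In it, yes-instances are solvable for $(1+2\eps')K$ and no-instances are unsolvable for $(1-2\eps')K$.

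Each prescribed position is a lattice point plus one of finitely many offsets. Round these offsets to rational vectors, with errors in $\eps'(K\cap-K)$. A robot can slide between an exact and a rounded position while staying inside a stationary copy whose scale factor is larger by $\eps'$. So the rounded instance satisfies Definition~\ref{def:robust} with $\eps'$.

There are finitely many sets $Z_c$, and the brick tiling is invariant under the lattice. The bricks that meet $p_c+Z_c+K$ are therefore a translate of one of finitely many patterns. These patterns, the vectors $Aw$ and $Av$, and the rounded offsets form a finite table that depends only on $K$. Given the table, the reduction lays out the cells, copies the patterns and traces the outer boundary. This takes polynomial time.
\end{proof}

\begin{theorem}\label{thm:rot}
For unit squares, the no-instances of Theorem~\ref{thm:main} can be taken to remain unsolvable when the smaller squares may also rotate, with arbitrary final orientations. Hence the four problems are \pspace-hard for unit squares that translate and rotate in a simple polygon of bounded width.
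\end{theorem}
\begin{proof}
Lemma~\ref{lem:squares} allows rotation, and measured loads depend only on the centers of the robots. The vectors $w$ and $v$ are rational, so we can take $A=(1-\eps/2)^{-1}$ times the identity, which respects rotations. We round with errors of length at most $\eps'/2$, so that the final slides are possible in every orientation. The rest of the preceding proof is unchanged.
\end{proof}

\section{Concluding remarks}
No convex shape makes the coordination of translating robots tractable, even in a narrow workspace without holes and with a fixed amount of clearance. Our proof gives no useful bound on this clearance, which depends on the shape. It also leaves open the case of rotating convex robots other than squares, and that of general nonconvex robots. The single-to-single problem would require control over all packings of the workspace, whereas we control only those that can be reached from the start.

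\end{document}
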